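\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\loss}{{\rm loss}}
\newcommand{\range}{{\rm range}}

\begin{document}
\title{A Short Proof of the Eigenvalue Characterization \\ of Fair PCA via a Single Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair Principal Component Analysis (FPCA) seeks a subspace that minimizes the larger of the reconstruction losses of two subgroups. Shen, Davis, Lu and Bai (2025) proved that this nonconvex problem is solved by maximizing a sum of eigenvalues over one real parameter. Their proof rests on the convexity of a joint numerical range and on a minimax theorem. Other known routes use rank reduction for semidefinite programs, or the connectedness of the set of optimal eigenspaces. In this paper, we give a proof that needs none of these tools. If the two optimal values differed, the maximizer of one explicit quotient would be a local, nonglobal minimizer of a trace, and a plane rotation shows that no such minimizer exists. The argument covers all dimensions and all eigenvalue multiplicities at once, and it also yields the equality of the two losses.
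\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{PCA and Fair PCA.}
A subspace that fits a dataset well on average can fit one of its subgroups poorly. The FPCA model of \citet{Samadi} therefore minimizes the larger of two subgroup losses. The main theorem of \citet[Theorem~4.1]{Shen} states that an optimal subspace of dimension $r$ is spanned by eigenvectors for the $r$ smallest eigenvalues of a matrix $tH_A+(1-t)H_B$, where $t\in[0,1]$ maximizes the sum of those eigenvalues. Their fast solver is built on this result. Its substance is that a nonconvex minimax problem has no duality gap.

\paragraph{Existing proofs.}
The known ways of closing the gap can be sorted by their main tool: (a)~convexity, (b)~rank reduction, and (c)~connectedness.

In the first group, \citet{Shen} combine the convexity of the joint numerical range of two symmetric matrices of size $n>2$ \citep{AuYeung} with the minimax theorem of \citet{Sion}. Convexity can fail for $n=2$, which they treat separately through \citet{Brickman} and the complex numerical range.

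In the second group, \citet{Tanti} show by a perturbation and a dimension count that, for two subgroups, optimal extreme points of the semidefinite relaxation have rank at most $r$. Convex duality for the relaxation then leads to the eigenvalue problem. Strong duality for a single component is also proved by \citet{Matakos}.

The third group contains the shortest earlier argument that we know. For $r=1$, the absence of a gap is the lemma of \citet{Yuan}, of which \citet[Lemma~9]{Aubrun} give a concise proof. One follows the set of minimizers as $t$ varies and takes limits from both sides of a critical parameter. One then shows that the set of minimizers at that parameter is connected, which is the issue at a multiple eigenvalue. \citet[Sec.~2.3]{Chandra} derive hidden convexity from such connectedness in a general setting. For arbitrary rank, \citet{Nietert} parameterize the optimal projections by a special orthogonal group and use its connectedness in a different minimax problem.

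Our proof examines local minimizers instead, and it draws on three earlier ideas. First, local minimizers of a trace are global. \citet{Shen} quote this fact from \citet{Kovac} to show that the two losses agree, but do not use it for their main theorem. Second, the principle that a strict minimax inequality forces additional local minimizers is due to \citet{RicceriA}; see also the introduction of \citet{RicceriC}. Third, the passage from an extremal quotient to an extremal linear combination is standard in fractional programming \citep{Dinkelbach}, and \citet{RicceriB} uses a related quotient to locate local minimizers. None of these results is assumed below.

\paragraph{Contributions.}
The theorem belongs to \citet{Shen}; what we offer is a simpler proof.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We close the duality gap in one paragraph, by maximizing the quotient~\eqref{eq:tau}. The only results taken for granted are the spectral theorem and the existence of extrema on compact sets.
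\item The proof applies to any two real symmetric matrices, with no separate treatment of $n=2$ or of multiple eigenvalues.
\item The equality of the losses and a convex reformulation of FPCA follow from the same argument in a few lines each.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:pca} proves the one classical lemma that we need. Section~\ref{sec:fpca} sets up the FPCA model. Section~\ref{sec:eig} contains the main proof and its consequences, and Section~\ref{sec:end} compares it with the earlier ones.

\paragraph{Notations.}
Throughout, $1\le r\le n$, and $\OO^{n\times r}$ is the compact set $\{U\in\RR^{n\times r}:U^TU=I_r\}$. Open sets and local minimizers are understood relative to it. The eigenvalues of a real symmetric matrix $H$ are $\lambda_1(H)\le\dots\le\lambda_n(H)$.

\section{PCA and trace minimization}\label{sec:pca}

\paragraph{Principal Component Analysis.}
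For data $D\in\RR^{p\times n}$ and a basis $U\in\OO^{n\times r}$, the reconstruction error is
\begin{equation}\label{eq:err}
\|D-DUU^T\|_F^2=\|D\|_F^2-\Tr(U^TD^TDU).
\end{equation}
Thus PCA minimizes $\Tr(U^THU)$ with $H=-D^TD$.

\begin{definition}
A matrix $U\in\OO^{n\times r}$ is a \emph{lowest eigenbasis} of a symmetric matrix $H$ if $\range(U)$ is spanned by orthonormal eigenvectors for $\lambda_1(H),\dots,\lambda_r(H)$.
\end{definition}

\paragraph{Local minimizers.}
The usual variational proof of the principle of \citet{Fan} uses only local minimality. We include it for completeness.

\begin{lemma}\label{lem:local}
Let $H\in\RR^{n\times n}$ be symmetric. Every local minimizer $U$ of $\Tr(U^THU)$ over $\OO^{n\times r}$ is a lowest eigenbasis of $H$, and
\begin{equation}\label{eq:fan}
\Tr(U^THU)=\sum_{i=1}^r\lambda_i(H)=\min_{V\in\OO^{n\times r}}\Tr(V^THV).
\end{equation}
\end{lemma}

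\begin{proof}
Consider any unit vectors $x\in\range(U)$ and $z\perp\range(U)$. Rotating the plane of $x$ and $z$ through an angle $\theta$ moves $U$ to a matrix $U_\theta\in\OO^{n\times r}$ with
\[
U_\theta U_\theta^T=UU^T-xx^T+x_\theta x_\theta^T,\qquad x_\theta=x\cos\theta+z\sin\theta .
\]
The trace changes by
\[
x_\theta^THx_\theta-x^THx=(x^THz)\sin2\theta+(z^THz-x^THx)\sin^2\theta .
\]
This is nonnegative for all $\theta$ near $0$. Hence $x^THz=0$, and then $x^THx\le z^THz$. The first relation shows that $\range(U)$ and its orthogonal complement are invariant under $H$. The second shows that no eigenvalue on $\range(U)$ exceeds an eigenvalue on the complement. So $U$ is a lowest eigenbasis, which gives the first equality in~\eqref{eq:fan}. The second follows by applying the first to a global minimizer.
\end{proof}

\section{Fair PCA model}\label{sec:fpca}

The \emph{reconstruction loss} $\loss_D(U)$ is the amount by which the error~\eqref{eq:err} exceeds its minimum over $\OO^{n\times r}$, divided by the number $p$ of rows of $D$. Let $s_D$ be the sum of the $r$ largest eigenvalues of $D^TD$. By \eqref{eq:err}, \eqref{eq:fan} and $\Tr(U^TU)=r$,
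\begin{equation}\label{eq:HD}
\loss_D(U)=\Tr(U^TH_DU),\qquad H_D=\frac1p\Big(\frac{s_D}{r}I_n-D^TD\Big).
\end{equation}
For two subgroups with data matrices $A$ and $B$, write
\[
a(U)=\Tr(U^TH_AU),\qquad b(U)=\Tr(U^TH_BU).
\]
By the definition of the loss,
\begin{equation}\label{eq:zero}
\min_{U\in\OO^{n\times r}}a(U)=\min_{U\in\OO^{n\times r}}b(U)=0 .
\end{equation}
The FPCA problem is
\begin{equation}\label{eq:fpca}
v:=\min_{U\in\OO^{n\times r}}\max\{a(U),b(U)\}=\min_{y\in\mathcal W_r}\max\{y_1,y_2\},
\end{equation}
where $\mathcal W_r=\{(a(U),b(U)):U\in\OO^{n\times r}\}$ is the joint numerical range. The optimal points $y_*$ are exactly the pairs $(a(U_*),b(U_*))$ with $U_*$ optimal.

\section{Eigenvalue optimization and hidden convexity}\label{sec:eig}

\subsection{Eigenvalue optimization}

For $t\in[0,1]$, put $H(t)=tH_A+(1-t)H_B$ and
\[
h_t(U)=\Tr(U^TH(t)U)=b(U)+t\,\big(a(U)-b(U)\big),\qquad
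\phi(t)=\sum_{i=1}^r\lambda_i(H(t)).
\]
Lemma~\ref{lem:local} gives $\phi(t)=\min_U h_t(U)$. As a minimum of affine functions with bounded slopes, $\phi$ is concave and Lipschitz, so it attains its maximum on $[0,1]$.

Parts (a) and (b) below give Theorem~4.1 of \citet{Shen} together with the identity of optimal values in its proof. Part (c) is their Theorem~3.1.

\begin{theorem}\label{thm:main}
Let $H_A,H_B\in\RR^{n\times n}$ be any symmetric matrices. Let $U_*$ be any solution of~\eqref{eq:fpca}, and let $t_*$ be any maximizer of $\phi$ on $[0,1]$. Then:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[\rm(a)] $v=\phi(t_*)$;
\item[\rm(b)] $U_*$ is a lowest eigenbasis of $H(t_*)$;
\item[\rm(c)] if \eqref{eq:zero} holds, as it does for FPCA, then $a(U_*)=b(U_*)=\phi(t_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
An average of two numbers is at most the larger one, so
\begin{equation}\label{eq:chain}
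\phi(t_*)\le h_{t_*}(U_*)\le\max\{a(U_*),b(U_*)\}=v .
\end{equation}

(a) Suppose that $\phi(t_*)<w<v$ for some $w$. The compact set $K=\{U\in\OO^{n\times r}:b(U)\le w\}$ is nonempty, because $\min b=\phi(0)<w$. Since $\max\{a,b\}\ge v>w$ everywhere, we have $b\le w<a$ on $K$. Therefore
\begin{equation}\label{eq:tau}
\tau:=\max_{U\in K}\ \frac{w-b(U)}{a(U)-b(U)}
\end{equation}
lies in $[0,1)$ and is attained at some $\widehat U\in K$. For every $U$ with $a(U)>b(U)$,
\[
h_\tau(U)=b(U)+\tau\,\big(a(U)-b(U)\big)\ \ge\ w=h_\tau(\widehat U).
\]
Indeed, this follows from~\eqref{eq:tau} if $U\in K$, and from $b(U)>w$ if $U\notin K$. The set $\{a>b\}$ is open and contains $\widehat U$, so $\widehat U$ is a local minimizer of $h_\tau$. Lemma~\ref{lem:local} now gives $\phi(\tau)=w>\phi(t_*)$, contrary to the choice of $t_*$.

(b) By (a), equality holds throughout~\eqref{eq:chain}. Thus $U_*$ minimizes $h_{t_*}$, and Lemma~\ref{lem:local} applies.

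(c) If $a(U_*)>b(U_*)$, equality in~\eqref{eq:chain} forces $t_*=1$. Then $a(U_*)=\phi(1)=0\le b(U_*)$, a contradiction. The case $b(U_*)>a(U_*)$ is symmetric, with $t_*=0$.
\end{proof}

\paragraph{Recovering a solution.}
The theorem also determines which lowest eigenbases of $H(t_*)$ are optimal.
\begin{enumerate}
\item Suppose that $r=n$ or $\lambda_r(H(t_*))<\lambda_{r+1}(H(t_*))$. Then every lowest eigenbasis $U$ satisfies $UU^T=U_*U_*^T$ by (b). It has the same losses as $U_*$, and so it is optimal.

\item In general, under~\eqref{eq:zero}, a basis $U$ is optimal if and only if it is a lowest eigenbasis of $H(t_*)$ with $a(U)=b(U)$. Necessity is (b) and (c). Conversely, such a basis has $a(U)=b(U)=h_{t_*}(U)=\phi(t_*)=v$.

\item As \citet[Sec.~4.2]{Shen} point out, a selection is needed at a multiple eigenvalue. For example, let $r=1$, $H_A={\rm diag}(0,1)$ and $H_B={\rm diag}(1,0)$. Then $t_*=v=\frac12$ and $H(t_*)=\frac12I_2$, but the lowest eigenbasis $(1,0)^T$ has losses $0$ and $1$. Part (b) guarantees that an optimal selection always exists.
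\end{enumerate}

\subsection{Hidden convexity}

\paragraph{Geometric interpretation.}
In the plane of $y=(a,b)$, the point $(w,w)$ lies on the diagonal, below the optimal level $v$. Turn the line $ty_1+(1-t)y_2=w$ about this point, starting from the vertical position $t=1$. It first touches the part of $\mathcal W_r$ with $y_2\le w$ when $t=\tau$. Near the point of contact, $\mathcal W_r$ lies on one side of the line, and Lemma~\ref{lem:local} then places all of $\mathcal W_r$ on that side.

\paragraph{Convexity as a consequence.}
The objective $\max\{y_1,y_2\}$ is nondecreasing in each coordinate, so replacing $\mathcal W_r$ by $\mathcal W_r+[0,\infty)^2$ does not change the minimum in~\eqref{eq:fpca}. The next result shows that the resulting problem is convex for every $n$. This includes $n=2$, where $\mathcal W_r$ itself need not be convex.

\begin{corollary}
For any symmetric $H_A$ and $H_B$,
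\[
\mathcal W_r+[0,\infty)^2=\big\{y\in\RR^2:\ ty_1+(1-t)y_2\ge\phi(t)\ \text{ for all } t\in[0,1]\big\}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(a), applied to $H_A-\frac{y_1}{r}I_n$ and $H_B-\frac{y_2}{r}I_n$, reads
\[
\min_{U\in\OO^{n\times r}}\max\{a(U)-y_1,\ b(U)-y_2\}=\max_{t\in[0,1]}\big[\phi(t)-ty_1-(1-t)y_2\big].
\]
The left side is nonpositive exactly when $y$ lies in the first set, and the right side exactly when $y$ lies in the second.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Each earlier route uses Ky Fan's principle and then adds further tools. These are a convexity theorem and a minimax theorem, or rank reduction and convex duality, or a limiting argument in $t$ and the connectedness of a Grassmannian. The present proof adds only the quotient~\eqref{eq:tau}, because the rotation that proves Ky Fan's principle already covers local minimizers. Multiple eigenvalues cause no work, since the proof never has to construct a balanced basis inside an eigenspace.

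The restriction to two subgroups enters at one place: the bound $b\le w$ on one loss identifies the other loss as the one that exceeds $w$. With three or more subgroups this inference is unavailable, and we make no claim about that case.

\end{document}
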